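\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{A Nearly Linear Prefix Suffices for Prefix Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prefix learning adapts a frozen attention layer by training $m$ additional tokens. Liang, Shi, Song and Yang studied a stylized version of it through the Neural Tangent Kernel (NTK). For $n$ examples in dimension $d$, their convergence theorem asks for a prefix length that is quadratic both in $nd$ and in the inverse of a kernel eigenvalue, which they assume to be positive. For the same model, initialization and algorithm, we prove that
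\[
m=\big(nd+\sqrt{n/\lambda}\big)^{1+o(1)}
\]
tokens suffice. Here $\lambda$ is the least eigenvalue of the limiting NTK, and we show that it is positive whenever the inputs are distinct. Gradient descent reaches loss $\epsilon$ in $O(\kappa\log(m/\epsilon))$ steps, where $\kappa$ is the condition number of that kernel. We also give lower bounds. The exponent of $n$ is optimal, the exponent of $1/\lambda$ is optimal for tokens of subpolynomial norm, and $nd$ is the threshold at which the movement of every token can become polynomially small. The proof measures all perturbations relative to the kernel and controls single tokens by a leave-one-out argument.
\end{abstract}

\section{Introduction}

Prefix-tuning and prompt-tuning \cite{ll21,lac21} specialize a pretrained transformer without changing its weights. They place trainable vectors in front of the input, and the number $m$ of these vectors determines both the capacity and the cost of the method.

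Liang, Shi, Song and Yang \cite{lssy24} proposed to treat a long prefix as a wide hidden layer. Their main theorem states that gradient descent fits $n$ examples in $\R^d$ once $m$ is large. The proof takes $m$ at least of order $n^2d^2/\lambda_*^2$, where $\lambda_*$ is the least eigenvalue of a random Gram matrix. This is far more than a parameter count suggests, since there are $md$ unknowns and $nd$ equations. It leads to the question:
\begin{center}
{\it How short can the prefix be if gradient descent must still fit the data?}
\end{center}

\begin{table}[t]
\caption{Guarantees for the model in Eq.~\eqref{eq:model}. Factors that are subpolynomial in $n$, $d$ and the inverse eigenvalue are omitted, as is $\log(1/\epsilon)$. The eigenvalues $\lambda_*$ and $\lambda$ are defined in Section~\ref{sub:ntk}.}\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
 & Hypothesis & Prefix length & Iterations\\
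\midrule
\cite{lssy24} & $\lambda_*>0$ & $n^2d^2/\lambda_*^2$ & $n^2d^2/\lambda_*^2$\\
Corollary~\ref{cor:compare} & $\lambda_*>0$ & $nd+n/\lambda_*$ & $n/\lambda_*^2$\\
Theorem~\ref{thm:informal} & distinct inputs & $nd+\sqrt{n/\lambda}$ & $\kappa\le 28n/\lambda$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item We prove convergence to zero loss with $m=(nd+\sqrt{n/\lambda})^{1+o(1)}$ (Section~\ref{sub:main}). The data are arbitrary, the initialization is independent rather than paired, and the step size is of the same order as for linear least squares.
\item We show that $\lambda>0$ exactly when the inputs are distinct. We also compare $\lambda$ with $\lambda_*$, so the improvement can be read in the parameter used by \cite{lssy24} (Sections~\ref{sub:ntk} and~\ref{sub:main}).
\item We prove three lower bounds (Section~\ref{sec:lower}). When $d=n^{o(1)}$ and $\lambda\ge1/n$, the prefix length $n^{1+o(1)}$ is optimal for every training algorithm. For larger $d$, a factor $d$ separates our result from the parameter count, and we do not close that gap.
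\end{itemize}

\subsection{Related Work}

{\bf Prefix Learning.} The model we study is that of \cite{lssy24}, the closest earlier work. Its analysis follows \cite{clss24}, which treats softmax networks with fixed values and paired initialization at width $\lambda^{-2}(nd)^{2+o(1)}$, for the eigenvalue $\lambda$ of that model. Expressive power and its limits are studied in \cite{wcwh23,ptb24}. Among recent optimization results for attention, \cite{ace26} needs only logarithmically many heads. It uses projected gradient descent and targets of bounded kernel norm, and its error bound does not vanish at fixed width.

{\bf Neural Tangent Kernel.} The NTK and lazy training were developed in \cite{jgh18,dzps19,cob19}. Width requirements for two-layer networks were lowered in \cite{sy19,os20,srp21,mosw22}. For general data and ReLU units, \cite{mosw22} obtains $n^2/\lambda^2$ up to logarithms. Nearly optimal parameter counts are known for scalar outputs and random inputs \cite{mz22,bam22}. Noisy dynamics are treated in \cite{tgh26}. These results do not cover a normalized model in which one vector serves as both key and value.

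{\bf Techniques.} Several of our tools come from other settings. Matrix concentration for the NTK appears in \cite{sy19}, relative spectral approximation of kernels in \cite{akm17}, and hypercontractivity for random features in \cite{mmm22}. Leave-one-out analysis of gradient descent is taken from \cite{mwcc20}. Regularity of order one half in time is a standard tool for parabolic equations with varying coefficients \cite{dz16,ae16}. We express it by a pointwise inequality in the manner of \cite{haj96}.

\section{Preliminary: Prefix Learning}

Consider an attention layer with frozen matrices $W_Q,W_K,W_V$ and prefix tokens $w_1,\dots,w_m\in\R^d$. After absorbing $W_Q$ and $W_K$ into the query $x\in\R^d$, token $r$ receives attention proportional to $\exp(w_r^\top x)$ and contributes a linear image of $w_r$. The stylized model of \cite{lssy24} keeps only the attention paid to the prefix. It replaces the value map by a fixed sign $a_r$ for each token, and multiplies the output by $m$. Appendix~\ref{app:discussion} restores the attention that the input pays to itself.

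\section{Theoretical Analysis of Prefix Learning via Relative NTK Bounds}

\subsection{Problem Setup}

{\bf Model.} For $W=[w_1,\dots,w_m]\in\R^{d\times m}$ and $a\in\{-1,+1\}^m$, let
\begin{align}\label{eq:model}
\F(W,x,a):=m\,\frac{\sum_{r=1}^m a_r\exp(w_r^\top x)\,w_r}{\sum_{r=1}^m\exp(w_r^\top x)} .
\end{align}

{\bf Training.} The data $(x_i,y_i)\in\R^d\times\R^d$, $i\in[n]$, are fixed and satisfy $\|x_i\|,\|y_i\|\le1$. The tokens $w_r(0)\sim\mathcal N(0,I_d)$ and the uniform signs $a_r$ are all independent. Only $W$ is trained:
\[
\cL(W):=\frac12\sum_{i=1}^n\|\F(W,x_i,a)-y_i\|^2,\qquad W(t+1):=W(t)-\eta\nabla\cL(W(t)).
\]

\subsection{Neural Tangent Kernel}\label{sub:ntk}

Put $g_i(w):=\exp(w^\top x_i-\|x_i\|^2/2)$, $Z_i:=\frac1m\sum_rg_i(w_r)$ and $\F_i:=\F(W,x_i,a)$. Then
\begin{align}\label{eq:jac}
\frac{\partial\F_i}{\partial w_r}=\frac{g_i(w_r)}{Z_i}\Big(a_rI_d+(a_rw_r-\F_i/m)\,x_i^\top\Big).
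\end{align}
At initialization, $Z_i\to1$ and $\F_i/m\to0$ as $m\to\infty$. Let $J(w)\in\R^{nd\times d}$ stack the blocks $g_i(w)(I_d+wx_i^\top)$. The limiting NTK and its spectral parameters are
\[
K:=\E_{w\sim\mathcal N(0,I_d)}[J(w)J(w)^\top],\qquad\lambda:=\lambda_{\min}(K),\qquad\kappa:=\|K\|/\lambda .
\]
They depend only on the inputs.

The matrix $H^*$ of \cite{lssy24} is different. It is $1/m$ times the Gram matrix of Eq.~\eqref{eq:jac} at $W(0)$, with the term $a_rI_d$ left out. We write $\lambda_*:=\lambda_{\min}(H^*)$. We compare the two eigenvalues through $\lambda_0$, the least eigenvalue of the $n\times n$ matrix $(\exp(x_i^\top x_j)-1)_{i,j}$.

\begin{proposition}[Least eigenvalue, proved in Appendix~\ref{app:eig}]\label{pro:eig}
Fix $\theta\in(0,1)$ and $D\ge3$.
\begin{itemize}
\item Part 1. We have $\lambda>0$ if and only if $x_1,\dots,x_n$ are distinct.
\item Part 2. If $\lambda_0>0$, then $n/\lambda\le C_\theta\,(n/\lambda_0^2)^{1+\theta}$.
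\item Part 3. If $m\ge\max\{n,m_0(\theta,D)\}$, then $\lambda_*\le m^\theta(\lambda_0+n/m)$ with probability at least $1-m^{-D}$.
\end{itemize}
\end{proposition}

\subsection{Main Result: Convergence with a Nearly Linear Prefix}\label{sub:main}

\begin{theorem}[Main result, short version of Theorem~\ref{thm:formal}]\label{thm:informal}
For every $\gamma\in(0,1]$ and $D\ge3$ there is $m_0=m_0(\gamma,D)$ with the following property. Suppose that the inputs are distinct and
\begin{align}\label{eq:hyp}
m\ge\max\Big\{m_0,\ \big(nd+\sqrt{n/\lambda}\big)^{1+\gamma}\Big\},\qquad m^{-D}\le\eta\le\frac1{2m\|K\|}.
\end{align}
Then, with probability at least $1-m^{-D}$, the iterates converge to a prefix with zero loss, and for all $\epsilon\in(0,1)$,
\[
\cL(W(t))\le\epsilon\quad\text{whenever}\quad t\ge\widehat T:=\frac4{m\eta\lambda}\log\frac{m^2}\epsilon .
\]
For the largest allowed step size, $\widehat T=8\kappa\log(m^2/\epsilon)$.
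\end{theorem}

\begin{proof}[Proof sketch]
The usual argument keeps the change of the kernel below $\lambda$ in operator norm. We instead compare every error with $K$ as a quadratic form. The features have rapidly decaying Hermite expansions, so their higher derivatives and moments are controlled by $K$ at a cost of $(n/\lambda)^{o(1)}$ (Lemma~\ref{lem:moment}).

Two difficulties remain. First, the moving softmax denominators need not be a small perturbation relative to $K$. They do have small variation in time, and we absorb them in a norm with half a time derivative (Lemmas~\ref{lem:product} and~\ref{lem:linear}). Second, a worst-case bound on the speed of one token loses a factor $\sqrt{nd}$, which would force $m\ge n^2d^2$. We avoid this loss by comparing training with the run in which that token is deleted (Lemma~\ref{lem:ind_grad}). The complete proof is in Appendices~\ref{app:prelim}--\ref{app:conv}.
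\end{proof}

The next corollary restates the result in terms of $\lambda_*$. Since $\lambda_*$ is random, it takes the form of an implication.

\begin{corollary}\label{cor:compare}
Fix $\gamma\in(0,1]$ and $D\ge3$. Let $m\ge m_0(\gamma,D)$ and let $\eta$ be as in Eq.~\eqref{eq:hyp}. With probability at least $1-2m^{-D}$, the following holds. If $\lambda_*>0$ and $m\ge(nd+n/\lambda_*)^{1+\gamma}$, then the conclusion of Theorem~\ref{thm:informal} is true and $\kappa\le m^\gamma n/\lambda_*^2$.
\end{corollary}

\begin{proof}
We may assume $m\ge n$. Work on the event in Part 3 of Proposition~\ref{pro:eig} with $\theta=\gamma/20$. The premise gives $\lambda_*\ge m^{\gamma/2}n/m$, hence $\lambda_0\ge m^{-\theta}\lambda_*/2$ and $n/\lambda_0^2\le m^3$. Part 2 then gives $n/\lambda\le m^{6\theta}n/\lambda_*^2$. Therefore
\[
nd+\sqrt{n/\lambda}\le m^{3\theta+1/(1+\gamma)}\le m^{1/(1+\gamma/2)} .
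\]
This inequality is deterministic, so Theorem~\ref{thm:informal} applies with $\gamma/2$. Finally, $\kappa\le28n/\lambda$ by Lemma~\ref{lem:moment}.
\end{proof}

{\bf Discussion.} As long as $\lambda\ge1/(nd^2)$, the conditioning of the data does not affect the required length $(nd)^{1+o(1)}$. For example, let the inputs be unit vectors with $|x_i^\top x_j|\le(2n)^{-1/k}$ for $i\ne j$ and a fixed $k$. Gershgorin's theorem, applied to the degree-$k$ term of the exponential, gives $\lambda_0\ge1/(2\,k!)$. By Proposition~\ref{pro:eig}, $(nd)^{1+o(1)}$ tokens then fit any labels.

We use no lemma from \cite{lssy24}. In particular, we do not use the bound $O(nd)$ on the initial loss stated there. With independent signs the initial loss is typically of order $mnd$, which explains the $\log m$ in $\widehat T$.

\section{Lower Bounds: How Short Can the Prefix Be?}\label{sec:lower}

\begin{theorem}[Lower bounds, proved in Appendix~\ref{app:lower}]\label{thm:lower}
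\leavevmode
\begin{itemize}
\item Part 1. Let $m<n$. For any inputs and almost all labels, no $W$ and $a$ give zero loss.
\item Part 2. There are datasets with $n=2$, $d=1$ and arbitrarily small $\lambda>0$ on which $\cL(W)\le1/16$ implies $m\cdot\max_r|w_r|^2\ge1/(3\sqrt\lambda)$.
\item Part 3. Fix $\gamma\in(0,1]$ and $D\ge3$. Let the inputs be distinct and the labels zero. Let $m\ge m_0(\gamma,D)$ and $\max\{nd,n/\lambda\}\le m^D$. With probability at least $1/5$, every $W$ with $\cL(W)=0$ satisfies
\[
\max_r\|w_r-w_r(0)\|\ge m^{-\gamma}\min\{1,\sqrt{nd/m}\}.
\]
\end{itemize}
\end{theorem}

Part 1 shows that the exponent of $n$ in Theorem~\ref{thm:informal} is optimal. Part 2 shows the same for the exponent of $1/\lambda$, among prefixes whose tokens have norm $m^{o(1)}$. On those datasets, the prefixes produced by our theorem are of this kind. Finally, Theorem~\ref{thm:formal} shows that every token moves by at most $m^{-\Omega(1)}$. By Part 3, no algorithm has this property when $m\le nd$.

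\section{Conclusion}

In the model of \cite{lssy24}, gradient descent does not need a very long prefix. A length nearly linear in $nd+\sqrt{n/\lambda}$ is enough for all distinct inputs, and the number of iterations is governed by the condition number of the NTK. It remains open whether gradient descent also succeeds for $n\ll m\ll nd$, where some tokens have to move appreciably.

\begin{thebibliography}{99}\small
\bibitem{ace26} E. Arda, S. Cayci, A. Eryilmaz. Finite-time analysis of gradient descent for shallow transformers. AISTATS 2026. arXiv:2601.16514.
\bibitem{ae16} P. Auscher, M. Egert. On non-autonomous maximal regularity for elliptic operators in divergence form. arXiv:1602.08306.
\bibitem{akm17} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML 2017.
\bibitem{bam22} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS 2022.
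\bibitem{clss24} Y. Cao, Y. Liang, Z. Shi, Z. Song. Exploring the frontiers of softmax: provable optimization, applications in diffusion model, and beyond. arXiv:2405.03251.
\bibitem{cob19} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
\bibitem{dz16} D. Dier, R. Zacher. Non-autonomous maximal regularity in Hilbert spaces. arXiv:1601.05213.
\bibitem{dzps19} S. Du, X. Zhai, B. P\'oczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.
\bibitem{haj96} P. Haj{\l}asz. Sobolev spaces on an arbitrary metric space. Potential Analysis, 1996.
\bibitem{jgh18} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.
\bibitem{lac21} B. Lester, R. Al-Rfou, N. Constant. The power of scale for parameter-efficient prompt tuning. EMNLP 2021.
\bibitem{ll21} X. L. Li, P. Liang. Prefix-tuning: optimizing continuous prompts for generation. ACL 2021.
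\bibitem{lssy24} Y. Liang, Z. Shi, Z. Song, C. Yang. Towards infinite-long prefix in transformer. arXiv:2406.14036.
\bibitem{mwcc20} C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Foundations of Computational Mathematics, 2020.
\bibitem{mmm22} S. Mei, T. Misiakiewicz, A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. Applied and Computational Harmonic Analysis, 2022.
\bibitem{mz22} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Annals of Statistics, 2022.
\bibitem{mosw22} A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. ICML 2022.
\bibitem{nel73} E. Nelson. The free Markoff field. Journal of Functional Analysis, 1973.
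\bibitem{os20} S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{ptb24} A. Petrov, P. Torr, A. Bibi. When do prompting and prefix-tuning work? A theory of capabilities and limitations. ICLR 2024.
\bibitem{srp21} C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, V. Cevher. Subquadratic overparameterization for shallow neural networks. NeurIPS 2021.
\bibitem{sy19} Z. Song, X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593.
\bibitem{tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
\bibitem{tgh26} M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. NeurIPS 2026. arXiv:2610.24775.
\bibitem{wcwh23} Y. Wang, J. Chauhan, W. Wang, C.-J. Hsieh. Universality and limitations of prompt tuning. NeurIPS 2023.
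\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

{\bf Roadmap.} Appendix~\ref{app:discussion} covers an extension and the limitations. Appendix~\ref{app:prelim} fixes notation and tools. Appendix~\ref{app:grad} computes the gradient and defines the auxiliary runs. Appendix~\ref{app:ntk} studies the kernel, and Appendix~\ref{app:decomp} compares two runs. Appendix~\ref{app:conv} proves the main theorem by induction, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Further Discussions}\label{app:discussion}

{\bf Attention to the input.} Let $0\le b_i\le b_{\max}$ and $\|b_i'\|\le b_{\max}$. For example $i$, add the scalar $b_i$ to the denominator and the vector $b_i'$ to the numerator of Eq.~\eqref{eq:model}. These terms model the frozen attention to the input sequence, with each query counted as one example. Theorem~\ref{thm:formal} remains true, with $m_0$ also depending on $b_{\max}$. To see this, add $e^{-\|x_i\|^2/2}b_i'/m$ to $N_i$ and $e^{-\|x_i\|^2/2}b_i/m$ to $Z_i$ in every run of Definition~\ref{def:run}. The new terms cancel in $N-N'$ and $Z-Z'$. They change $\|N(0)\|_*$ by at most $b_{\max}\zeta$ and $Z(0)$ by at most $b_{\max}/m$, which the bounds below absorb.

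{\bf Limitations.} The constant $m_0$ grows quickly as $\gamma\to0$, so the result is asymptotic. We keep the signs and the output scale of \cite{lssy24}. The signs cannot simply be removed: without them $\F$ is the gradient of a convex function of $x$, and it cannot fit non-monotone data.

\section{Preliminary of Analysis}\label{app:prelim}

{\bf Notations.} Let $p:=nd$. A vector $u\in\R^p$ has blocks $u_1,\dots,u_n\in\R^d$. For $\Theta\in\R^n$, the vector $\Theta\circ u$ has blocks $\Theta_iu_i$, and powers of $\Theta$ are entrywise. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm of a tensor. Put
\[
\|u\|_K:=(u^\top Ku)^{1/2},\qquad\|z\|_*:=(z^\top K^{-1}z)^{1/2}=\sup_{\|u\|_K\le1}\langle u,z\rangle .
\]
For vectors $z_s$ indexed by a subset of $[m]$, let $\rms(z):=(\frac1m\sum_s\|z_s\|^2)^{1/2}$. Every sequence in time is extended by zero to $t<0$, and $\partial f(t):=f(t)-f(t-1)$. Constants $C$ may change from line to line. They depend only on $\gamma$, $D$ and their subscripts.

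\begin{definition}[Parameters]\label{def:param}
Let
\[
\Gamma:=m^{\gamma/40},\quad\rho:=\Gamma^{-4},\quad\tau:=m\eta,\quad\zeta:=\sqrt{p/m}+\sqrt{n/\lambda}/m,\quad T_*:=\lceil m^{D+2}\rceil .
\]
Let $\beta:=e^{-\tau\lambda/8}$, let $\omega_t:=\beta^t/(t+1)$ for $t\ge0$, and let $\ell:=\sum_t\omega_t$.
\end{definition}

\subsection{Facts}

Under Eq.~\eqref{eq:hyp} we have $n/\lambda\le m^2$ and $m^{-D-1}\le\tau\lambda\le\tau\|K\|\le1/2$. Consequently
\begin{align}\label{eq:facts}
\zeta\le2m^{-\gamma/4}\le\Gamma^{-9},\qquad1\le\ell\le C\log m,\qquad\omega_{t-1}\le4\omega_t,\qquad\sqrt p\sum_{t>T_*}\omega_t\le1 .
\end{align}
We take $m_0$ so large that $C\ell^3\le\Gamma$ for each constant $C$ that occurs.

\subsection{Probability}

Below, $w\sim\mathcal N(0,I_d)$, and all functions of $w$ are finite sums of polynomials times exponentials of linear forms. The degree-$k$ Hermite component of such a function $h$ has squared $L^2$ norm $\nu_k(h):=\|\E\nabla^kh\|_F^2/k!$.

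\begin{lemma}[Hypercontractivity \cite{nel73}]\label{lem:hyper}
For $q\ge2$, we have $\|h\|_{L^q}^2\le\sum_{k\ge0}(q-1)^k\nu_k(h)$.
\end{lemma}

\begin{lemma}[A case of the matrix Bernstein inequality \cite{tro12}]\label{lem:bern}
Let $X_1,\dots,X_m$ be i.i.d.\ $p\times p$ matrices with $0\preceq X_r\preceq RI$ and $\|\E X_1\|\le\mu$. Then
\[
\Pr\Big[\Big\|\frac1m\sum_rX_r-\E X_1\Big\|>\mu/8\Big]\le2p\exp\Big(-\frac{m\mu}{140R}\Big).
\]
\end{lemma}

\begin{lemma}[Marcinkiewicz--Zygmund inequality]\label{lem:mz}
Let $z_1,\dots,z_m$ be i.i.d.\ centered vectors in a Hilbert space, and let $q\ge2$. Then $\|\frac1m\sum_rz_r\|_{L^q}\le C_qm^{-1/2}\|z_1\|_{L^q}$.
\end{lemma}

An event holds \emph{with overwhelming probability} if, for every fixed $D'$, it fails with probability at most $m^{-D'}$ once $m$ is large, uniformly in the data. This is preserved by intersecting polynomially many events with uniform bounds. By Markov's inequality, if $\|X\|_{L^q}\le C_q\sqrt\Gamma$ for every fixed $q$ and all large $m$, then $|X|\le\Gamma$ with overwhelming probability.

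\section{Definitions and Gradient Computation}\label{app:grad}

Let $g(w):=(g_i(w))_i\in\R^n$, $\psi(w):=(g_i(w)w)_i\in\R^p$ and $\bar y:=(y_i/m)_i\in\R^p$. The Jacobian of $\psi$ is $J$. For $u\in\R^p$, define
\[
h_u(w):=\langle u,\psi(w)\rangle,\qquad M(u,w):=\Big(\sum_{j\ge1}\frac{\|\nabla^jh_u(w)\|_F^2}{j!}\Big)^{1/2},\qquad M_r(u):=M(u,w_r(0)).
\]
Then $\nabla h_u=J^\top u$ and $\|u\|_K^2=\E\|\nabla h_u\|^2$. Also, $M(\cdot,w)^2$ is a positive semidefinite quadratic form.

\begin{definition}[Runs]\label{def:run}
Let $\cS\subseteq[m]$ with $|\cS|\ge m-1$. The run on $\cS$ with forcing $A(t)\in\R^p$, $B(t)\in\R^n$ starts from $(w_s(0))_{s\in\cS}$ and follows $w_s(t+1)=w_s(t)-\tau v_s(t)$. At each time,
\begin{gather*}
N:=A+\frac1m\sum_{s\in\cS}a_s\psi(w_s),\qquad Z:=B+\frac1m\sum_{s\in\cS}g(w_s),\qquad u:=Z^{-2}\circ(N-Z\circ\bar y),\\
c_i:=\langle u_i,\bar y_i\rangle+Z_i\|u_i\|^2,\qquad v_s:=a_s\nabla h_u(w_s)-\sum_{i=1}^nc_i\nabla g_i(w_s).
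\end{gather*}
We call $u$ the residual. The run is \emph{free} if $A=B=0$. All runs we use have $Z>0$ at all times.
\end{definition}

\begin{lemma}\label{lem:grad}
Gradient descent is the free run on $[m]$, and $\cL=\frac{m^2}2\|Z\circ u\|^2$.
\end{lemma}

\begin{proof}
Since $\F_i=mN_i/Z_i$, we have $\cL=\frac{m^2}2\sum_i\|N_i-Z_i\bar y_i\|^2/Z_i^2$. Its differential is $m^2\sum_i(\langle u_i,\mathrm dN_i\rangle-c_i\,\mathrm dZ_i)$. Hence $\nabla_{w_r}\cL=mv_r$.
\end{proof}

The free run on $[m]\setminus\{r\}$ is called the \emph{$r$-th leave-one-out run}. Its residual $u^{(r)}$ is independent of $w_r(0)$.

\section{Neural Tangent Kernel}\label{app:ntk}

\subsection{Moments Relative to the Kernel}

For a smooth map $P$ of $x$, let $\cD_uP:=\sum_i\big((u_i^\top\nabla)P(x_i)+(u_i^\top x_i)P(x_i)\big)$. Then $h_u(w)=\cD_u[\exp(w^\top x-\|x\|^2/2)]$, so
\begin{align}\label{eq:T}
\T_k:=\E\nabla^kh_u=\cD_u[x^{\otimes k}],\qquad\nu_k:=\nu_k(h_u)\le\frac{(k+1)^2}{k!}\Big(\sum_i\|u_i\|\Big)^2,\qquad\|u\|_K^2=\sum_{k\ge1}k\nu_k .
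\end{align}

\begin{lemma}\label{lem:moment}
Let $\lambda>0$, $u\in\R^p$, $q\ge2$ and $\theta\in(0,1)$. Then we have:
\begin{itemize}
\item Part 1. $\|K\|\le28n$ and $\lambda\le28$.
\item Part 2. $\sum_{k\ge1}q^k\nu_k\le C_{q,\theta}(n/\lambda)^\theta\|u\|_K^2$.
\item Part 3. Both $\|M(u,\cdot)\|_{L^q}^2$ and $\|h_u-\E h_u\|_{L^q}^2$ are at most $\sum_{k\ge1}q^k\nu_k$.
\item Part 4. $|\E h_u|\le\sqrt{2n}\,\|u\|_K$.
\item Part 5. If $\|w'-w\|\le1$, then $\|\nabla h_u(w')\|+\|\nabla^2h_u(w')\|\le CM(u,w)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} Use Eq.~\eqref{eq:T} and $\sum_kk(k+1)^2/k!=10e<28$. For the bound on $\lambda$, take $u$ supported on one block.

{\bf Proof of Part 2.} H\"older's inequality and Eq.~\eqref{eq:T} give
\[
\sum_{k\ge1}q^k\nu_k\le\Big(\sum_{k\ge1}\nu_k\Big)^{1-\theta}\Big(\sum_{k\ge1}q^{k/\theta}\nu_k\Big)^\theta\le C_{q,\theta}\|u\|_K^{2-2\theta}(n\|u\|^2)^\theta .
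\]
Now use $\|u\|^2\le\|u\|_K^2/\lambda$.

{\bf Proof of Part 3.} The second bound follows from Lemma~\ref{lem:hyper}. For the first, use the triangle inequality in $L^{q/2}$ and apply Lemma~\ref{lem:hyper} to each partial derivative:
\[
\|M(u,\cdot)\|_{L^q}^2\le\sum_{j\ge1}\frac1{j!}\sum_{k\ge j}(q-1)^{k-j}\frac{\|\T_k\|_F^2}{(k-j)!}=\sum_{k\ge1}\nu_k\sum_{j=1}^k\binom kj(q-1)^{k-j}\le\sum_{k\ge1}q^k\nu_k .
\]

{\bf Proof of Part 4.} View $\T_{2j}$ as a $d^j\times d^j$ matrix. Its range lies in the span of the vectors $x_i^{\otimes j}$ and their derivatives in the directions $u_i$. So its rank is at most $2n$, and $|\tr\T_{2j}|\le\sqrt{2n\,(2j)!\,\nu_{2j}}$. Moreover,
\[
\sum_{j\ge0}\frac{(-1/2)^j}{j!}\tr\T_{2j}=\cD_u[e^{-\|x\|^2/2}]=0 .
\]
The term $j=0$ is $\E h_u$. By Cauchy--Schwarz,
\[
|\E h_u|^2\le2n\Big(\sum_{j\ge1}\binom{2j}j\frac{4^{-j}}{2j}\Big)\sum_{j\ge1}2j\,\nu_{2j}\le2n\|u\|_K^2,
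\]
where the last step uses $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$ and $\sum_jj^{-3/2}\le3$.

{\bf Proof of Part 5.} The function $h_u$ is entire. For $j\in\{1,2\}$, Taylor expansion and Cauchy--Schwarz give
\[
\|\nabla^jh_u(w')\|_F\le\sum_{k\ge j}\frac{\|\nabla^kh_u(w)\|_F}{(k-j)!}\le M(u,w)\Big(\sum_{k\ge j}\frac{k!}{((k-j)!)^2}\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Kernel at Initialization}

Write $J_s:=J(w_s(0))$ and $K_\cS:=\frac1m\sum_{s\in\cS}J_sJ_s^\top$. In the next lemma, $N(0)$ and $Z(0)$ belong to the free run on $[m]$.

\begin{lemma}\label{lem:init}
Under Eq.~\eqref{eq:hyp}, the following hold together with overwhelming probability, for all $r\in[m]$, $i\in[n]$ and $u\in\R^p$.
\begin{itemize}
\item Part 1. $M_r(u)\le\Gamma\sqrt p\,\|u\|_K$, $\ \|\psi(w_r(0))\|_*\le\Gamma\sqrt p$, and $g_i(w_r(0))\le\Gamma$.
\item Part 2. $\|N(0)\|_*\le\Gamma\sqrt{p/m}$ and $\|Z(0)-\mathbf1\|_\infty\le\Gamma/\sqrt m$.
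\item Part 3. $\frac1m\sum_sM_s(u)^2\le\Gamma^2\|u\|_K^2$.
\item Part 4. $K/2\preceq K_\cS\preceq2K$ whenever $|\cS|\ge m-1$.
\item Part 5. $M_r(u^{(r)}(t))\le\Gamma\|u^{(r)}(t)\|_K$ for all $t\le T_*$.
\end{itemize}
Part 1, and Eq.~\eqref{eq:mom} and~\eqref{eq:mom2} below, need only $\max\{p,n/\lambda\}\le m^D$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:moment} with $\theta=\gamma/(80D)$. For every fixed $q$ and all large $m$,
\begin{align}\label{eq:mom}
\|M(u,\cdot)\|_{L^q}^2,\ \|h_u-\E h_u\|_{L^q}^2\ \le\ \sum_{k\ge1}q^k\nu_k\ \le\ \Gamma\|u\|_K^2 .
\end{align}
Let $z_1,\dots,z_p$ be an orthonormal basis for $\|\cdot\|_K$, and let $\Lambda(w):=\sum_lM(z_l,w)^2$. Then $M(u,w)^2\le\Lambda(w)\|u\|_K^2$ and $\|\psi-\E\psi\|_*^2=\sum_l(h_{z_l}-\E h_{z_l})^2$. Part 4 of Lemma~\ref{lem:moment} says that $\|\E\psi\|_*\le\sqrt{2n}$. Hence
\begin{align}\label{eq:mom2}
\|\sqrt\Lambda\|_{L^q}\le\sqrt{\Gamma p},\qquad\big\|\,\|\psi\|_*\big\|_{L^q}\le3\sqrt{\Gamma p},\qquad\|g_i\|_{L^q}\le e^{q/2}.
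\end{align}

{\bf Proof of Parts 1 and 2.} Part 1 follows from Eq.~\eqref{eq:mom2} by Markov's inequality. For Part 2, first apply Lemma~\ref{lem:mz} to the centered variables $a_r\psi(w_r(0))$ and $g_i(w_r(0))-1$.

{\bf Proof of Parts 3 and 4.} Write the quadratic forms $M_r(u)^2$ and $\|J_r^\top u\|^2$ as matrices in the basis $(z_l)$. Multiply them by the indicator of $\Lambda(w_r(0))\le\Gamma^2p$. With overwhelming probability all these indicators equal one. Apply Lemma~\ref{lem:bern} with $R=\Gamma^2p$, noting that $m/R\ge\Gamma^{16}$.

For the first form take $\mu=\Gamma$, which gives Part 3. For the second take $\mu=1$. Its mean before truncation is the identity. Truncation changes the mean by at most $\|\Lambda\|_{L^2}\Pr[\Lambda>\Gamma^2p]^{1/2}\le1/8$. So $\frac34K\preceq K_{[m]}\preceq\frac54K$. Deleting one token subtracts at most $(\Gamma^2p/m)K\preceq K/4$.

{\bf Proof of Part 5.} Condition on everything except $w_r(0)$. Apply Eq.~\eqref{eq:mom} and Markov's inequality, and take a union bound over the $m(T_*+1)$ pairs $(r,t)$.
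\end{proof}

On this event, Part 5 of Lemma~\ref{lem:moment} and $\|x_i\|\le1$ show that, whenever $\|w-w_s(0)\|\le1$,
\begin{align}\label{eq:local}
\|\nabla h_u(w)\|+\|\nabla^2h_u(w)\|\le CM_s(u),\qquad\|\nabla g_i(w)\|+\|\nabla^2g_i(w)\|\le C\Gamma .
\end{align}

\subsection{The Least Eigenvalue}\label{app:eig}

\begin{proof}[Proof of Proposition~\ref{pro:eig}]
{\bf Proof of Part 1.} If $x_i=x_j$ with $i\neq j$, take $u_i=-u_j\ne0$ and all other blocks zero. Then $h_u=0$.

Conversely, let the inputs be distinct and $\|u\|_K=0$. Then $h_u$ is constant, so it equals $h_u(0)=0$. For generic $w$ the numbers $w^\top x_i$ are distinct, and
\[
0=h_u(sw)/s=\sum_i(u_i^\top w)\,e^{-\|x_i\|^2/2}e^{s\,w^\top x_i}\qquad(s\ne0).
\]
Distinct exponentials are linearly independent. So $u_i^\top w=0$ for generic $w$, and $u=0$.

{\bf Proof of Part 2.} Since $\lambda_0>0$, the inputs are distinct and $\lambda>0$. We use the classical construction of Hermite interpolants from squared Lagrange functions. Let $\Phi(x):=(x^{\otimes k}/\sqrt{k!})_{k\ge0}$. The vectors $\Phi(x_i)-\Phi(0)$ have Gram matrix $(e^{x_i^\top x_j}-1)_{i,j}$. Let $l_1,\dots,l_n$ be the dual basis in their span. Then $l_j\perp\Phi(0)$ and $\langle l_j,\Phi(x_i)\rangle=\delta_{ij}$, and the linear map $e_j\mapsto l_j$ has norm $\lambda_0^{-1/2}$.

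Let $u$ be a unit eigenvector of $K$ for $\lambda$. Put $\pi_j:=(-u_j^\top x_j,u_j,0,\dots)$ and $\Omega:=\sum_jl_j\otimes l_j\otimes\pi_j$. Then
\[
\|\Omega\|^2\le\lambda_0^{-2}\Big\|\sum_je_j\otimes e_j\otimes\pi_j\Big\|^2\le2\lambda_0^{-2}.
\]
Let $\Psi(x):=\Phi(x)^{\otimes3}-\Phi(0)^{\otimes3}$. The function
\[
P(x):=\langle\Omega,\Psi(x)\rangle=\sum_j\langle l_j,\Phi(x)\rangle^2\,u_j^\top(x-x_j)
\]
has $P(x_i)=0$ and $\nabla P(x_i)=u_i$. So $\langle\Omega,\cD_u\Psi\rangle=\cD_uP=1$. Since $\langle\Psi(x),\Psi(x')\rangle=e^{3x^\top x'}-1$, we have $\|\cD_u\Psi\|^2=\sum_{k\ge1}3^k\nu_k$. Cauchy--Schwarz and Part 2 of Lemma~\ref{lem:moment} give $\lambda_0^2\le C_{\theta'}(n/\lambda)^{\theta'}\lambda$ for any $\theta'\in(0,1)$. Take $\theta'=\theta/(1+\theta)$ and rearrange.

{\bf Proof of Part 3.} All quantities here are at time $0$. By definition,
\[
u^\top H^*u=\frac1m\sum_r\Big\|\sum_i\frac{g_i(w_r)}{Z_i}\langle u_i,a_rw_r-N_i/Z_i\rangle\,x_i\Big\|^2 .
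\]
Let $\alpha\in\R^n$ be a unit eigenvector for $\lambda_0$. Put $\phi:=\sum_i\alpha_ig_i$ and $u_i:=\alpha_iZ_ie_1$. The $r$-th vector above becomes
\[
a_rw_{r,1}\nabla\phi(w_r)-\sum_i\alpha_ig_i(w_r)\frac{N_{i,1}}{Z_i}\,x_i .
\]
We have $\nu_k(\phi)\le n/k!$ and $\sum_{k\ge1}\nu_k(\phi)=\lambda_0$. With $\theta':=\theta/5$, the proofs of Parts 2 and 3 of Lemma~\ref{lem:moment} therefore give
\[
\|\nabla\phi\|_{L^q}^2\le C_{q,\theta}\,n^{\theta'}\lambda_0^{1-\theta'}\le C_{q,\theta}\,m^{\theta'}(\lambda_0+n/m).
\]
By Markov's inequality and Lemma~\ref{lem:mz}, with overwhelming probability, for all $r$ and $i$,
\[
\|\nabla\phi(w_r)\|^2\le m^{2\theta'}(\lambda_0+n/m),\qquad\max\{|w_{r,1}|,\,g_i(w_r),\,\sqrt m\,|N_{i,1}|\}\le m^{\theta'},\qquad Z_i\ge\tfrac12 .
\]
Thus $\|u\|\ge1/2$ and $u^\top H^*u\le Cm^{4\theta'}(\lambda_0+n/m)$, which proves the claim.
\end{proof}

\section{Residual Decomposition}\label{app:decomp}

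In this appendix and the next, we assume Eq.~\eqref{eq:hyp} and the event of Lemma~\ref{lem:init}. All arguments are deterministic.

\subsection{Norms in Time}

\begin{definition}
For sequences $f(t)\in\R^p$ and $\Theta(t)\in\R^n$, and for $T\ge0$, let
\begin{gather*}
[f]_T:=\sup_{0\le t\le T,\ t'<t}\frac{\sqrt\tau\,\|f(t)-f(t')\|}{\sqrt{t-t'}\,(\omega_t+\omega_{t'})},\qquad
\tn f_T:=\max\Big\{[f]_T,\ \max_{0\le t\le T}\frac{\tau\|f(t)\|_K}{\omega_t}\Big\},\\
\var_T(\Theta):=\max_{0\le t\le T}\frac{\|\partial\Theta(t)\|_\infty}{\omega_t}.
\end{gather*}
The integer $t'$ may be negative.
\end{definition}

\begin{lemma}[Products]\label{lem:product}
For $0\le t\le T$, we have:
\begin{itemize}
\item Part 1. $\sqrt\tau\|f(t)\|\le[f]_T\sqrt{t+1}\,\omega_t$. Hence $\tau\|f(t)\|\|\tilde f(t)\|\le[f]_T[\tilde f]_T\,\omega_t$.
\item Part 2. $[\Theta\circ f]_T\le2\ell\var_T(\Theta)[f]_T$.
\end{itemize}
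\end{lemma}

\begin{proof}
For Part 1, take $t'=-1$ and note that $(t+1)\omega_t\le1$. For Part 2, write the increment as
\[
\Theta(t)\circ(f(t)-f(t'))+(\Theta(t)-\Theta(t'))\circ f(t').
\]
In the first term, $\|\Theta(t)\|_\infty\le\ell\var_T(\Theta)$. The second term vanishes if $t'<0$. Otherwise
\[
\|\Theta(t)-\Theta(t')\|_\infty\le\var_T(\Theta)\log\frac{t+1}{t'+1}\le\var_T(\Theta)\sqrt{\frac{t-t'}{t'+1}},
\]
and we apply Part 1 to $f(t')$.
\end{proof}

\subsection{Bounding the Linear Part}

The next estimate depends on the conditioning of $K$ only through the logarithmic factor $\ell$.

\begin{lemma}\label{lem:linear}
Let $|\cS|\ge m-1$. Suppose that for $0\le t\le T$,
\[
\partial f(t)+\tau K_\cS f(t-1)=\sigma(t)+\partial b(t),\qquad\|\sigma(t)\|_*\le\Sigma\,\omega_t .
\]
Then $\tn f_T\le C\ell\,(\Sigma+[b]_T)$.
\end{lemma}

\begin{proof}
Let $G:=\tau K_\cS$. For $t\ge0$, let $U(t):=(I-G)^t$ and $\tilde\omega_t:=\beta^{2t}/(t+1)$. By Part 4 of Lemma~\ref{lem:init}, the spectrum of $G$ lies in $[\tau\lambda/2,1]$, and
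\begin{align}\label{eq:equiv}
\tau\|z\|_K\le\sqrt{2\tau}\,\|G^{1/2}z\|,\qquad\sqrt\tau\,\|G^{-1/2}z\|\le\sqrt2\,\|z\|_* .
\end{align}
For $x$ in that interval, $(1-x)^t\le e^{-xt/2}\beta^{2t}$. So
\begin{align}\label{eq:semi}
\|G^jU(t)\|\le C(t+1)^{1-j}\,\tilde\omega_t\qquad\text{for }j\in\{\tfrac12,1,\tfrac32\},\ t\ge0 .
\end{align}
We also have, for all integers $t'<t$,
\begin{align}\label{eq:half}
\|G^{1/2}(U(t)-U(t'))\|\le C\sqrt{t-t'}\,(\tilde\omega_t+\tilde\omega_{t'}).
\end{align}
For $t'<0$, this follows from the case $j=\frac12$. For $t'\ge0$, it follows from the case $j=1$ and $1-(1-x)^s\le\min\{1,sx\}\le\sqrt{sx}$. Finally, the rearrangement inequality gives
\begin{align}\label{eq:conv}
\sum_{s=0}^t\tilde\omega_s\omega_{t-s}=\frac{\beta^t}{t+2}\sum_{s=0}^t\beta^s\Big(\frac1{s+1}+\frac1{t-s+1}\Big)\le2\ell\,\omega_t .
\end{align}
The solution is $f=f_1+f_2$, where $f_1:=U*\sigma$ and $f_2:=U*\partial b$ are convolutions in time.

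{\bf Bounding the first term.} Write $\sigma=G^{1/2}(G^{-1/2}\sigma)$ and use Eq.~\eqref{eq:equiv}. Eq.~\eqref{eq:semi} with $j=1$ and Eq.~\eqref{eq:conv} give $\tau\|f_1(t)\|_K\le C\ell\Sigma\omega_t$. Eq.~\eqref{eq:half} and Eq.~\eqref{eq:conv} give $[f_1]_T\le C\ell\Sigma$.

{\bf Bounding the second term.} Since $\sum_{s\ge1}GU(s-1)=I$, summation by parts gives
\[
f_2(t)=b(t)-\sum_{s\ge1}GU(s-1)\,b(t-s)=\sum_{s\ge1}GU(s-1)\,(b(t)-b(t-s)).
\]
The first expression, with $\|GU(s-1)\|\le C\tilde\omega_s$ and Eq.~\eqref{eq:conv}, gives $[f_2]_T\le C\ell[b]_T$. The second expression, with $j=\frac32$, gives
\[
\tau\|f_2(t)\|_K\le C[b]_T\sum_{s\ge1}\tilde\omega_s(\omega_t+\omega_{t-s})\le C\ell[b]_T\,\omega_t .\qedhere
\]
\end{proof}

\subsection{Bounding the Velocities}

We now compare a run on $\cS$ with forcing $(A,B)$ to the free run on the same set $\cS$. Quantities of the free run carry a prime, and $f:=u-u'$.

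\begin{definition}[Comparison conditions at $T$]\label{def:cond}
Let $\Delta>0$ satisfy $\xi:=\Gamma\Delta\le\rho$. Each condition is required for all $0\le t\le T$ and $s\in\cS$.
\begin{itemize}
\item (C1) $\|w_s(t)-w_s(0)\|\le\rho$ and $\|w_s'(t)-w_s(0)\|\le\rho$.
\item (C2) $\|\partial A(t)\|_*+\|\partial B(t)\|_\infty\le\Delta\,\omega_t$.
\item (C3) $\tn u_T\le\rho$.
\item (C4) $\tau M_s(u(t))\le\rho\,\omega_t$.
\end{itemize}
\end{definition}

Conditions (C3) and (C4) concern only the forced run. For either run, write
\[
v_s=a_sJ_s^\top u+\chi_s,\qquad\chi_s:=a_s\big(\nabla h_u(w_s)-\nabla h_u(w_s(0))\big)-\sum_ic_i\nabla g_i(w_s).
\]

\begin{lemma}\label{lem:vel}
Suppose that (C1)--(C4) hold at $T$ and that $\tn f_T\le\xi$. Then for $t\le T$ and $s\in\cS$,
\[
\tau\|v_s(t)\|\le C\rho\,\omega_t,\qquad\tau\rms(v(t)-v'(t))\le C\Gamma\xi\,\omega_t,\qquad\tau\rms(\chi(t)-\chi'(t))\le C\Gamma^2\rho\xi\,\omega_t .
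\]
Moreover, $\rms(w(t)-w'(t))\le C\ell\Gamma\xi$ for $t\le T+1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:init}, Eq.~\eqref{eq:local}, (C1) and (C2), all entries of $Z$ and $Z'$ lie in $[1/2,2]$. For any $z\in\R^p$, we have $\sum_i|\langle z_i,\bar y_i\rangle|\le\sqrt n\|z\|/m\le\zeta\|z\|_K$. So Part 1 of Lemma~\ref{lem:product} gives
\begin{align}\label{eq:c}
\tau\|c(t)\|_1\le\big(\zeta\tn u_T+2\tn u_T^2\big)\,\omega_t\le3\rho^2\omega_t .
\end{align}
Together with Eq.~\eqref{eq:local} and (C4), this proves the bound on $v_s$.

Let $V:=\max_{0\le t\le T}\tau\rms(v(t)-v'(t))/\omega_t$. Then $\rms(w-w')\le\ell V$ up to time $T+1$, and $\|Z-Z'\|_\infty\le\ell\Delta+C\Gamma\ell V$ up to time $T$. We have
\[
c_i-c_i'=\langle f_i,\bar y_i\rangle+Z_i'\langle f_i,u_i+u_i'\rangle+(Z_i-Z_i')\|u_i\|^2 .
\]
Since $\tn{u'}_T\le2\rho$, it follows that
\[
\tau\|c-c'\|_1\le C\big(\zeta\xi+\rho\xi+\rho^2(\ell\Delta+\Gamma\ell V)\big)\omega_t\le C\rho(\xi+V)\,\omega_t .
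\]
Next,
\begin{align*}
\chi_s-\chi_s'={}&a_s\big(\nabla h_u(w_s)-\nabla h_u(w_s')\big)+a_s\big(\nabla h_f(w_s')-\nabla h_f(w_s(0))\big)\\
&-\sum_ic_i\big(\nabla g_i(w_s)-\nabla g_i(w_s')\big)-\sum_i(c_i-c_i')\nabla g_i(w_s').
\end{align*}
Apply Eq.~\eqref{eq:local} to all four terms. Use (C4) for the first, (C1) and Part 3 of Lemma~\ref{lem:init} for the second, and Eq.~\eqref{eq:c} for the third. This gives
\[
\tau\rms(\chi-\chi')\le C\big(\rho\ell V+\rho\Gamma\xi+\Gamma\rho^2\ell V+\Gamma\rho(\xi+V)\big)\omega_t\le C\Gamma\rho(\xi+V)\,\omega_t .
\]
Since $v_s-v_s'=a_sJ_s^\top f+\chi_s-\chi_s'$, Part 3 of Lemma~\ref{lem:init} yields $V\le\Gamma\xi+C\Gamma\rho(\xi+V)$. As $C\Gamma\rho\le1/2$, we get $V\le C\Gamma\xi$. The remaining claims follow.
\end{proof}

\subsection{Bounding the Difference of Residuals}

\begin{lemma}[Comparison]\label{lem:compare}
Suppose that (C1)--(C3) hold at $T$ and, if $T\ge1$, that (C4) holds at $T-1$. Then $\tn{u-u'}_T\le\Gamma\Delta$.
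\end{lemma}

\begin{proof}
We use induction on $T$. If $T\ge1$, the hypotheses at $T$ imply those at $T-1$. Hence $\tn f_{T-1}\le\xi$, and Lemma~\ref{lem:vel} applies at $T-1$. If $T=0$, no velocity appears below.

{\bf Decomposition.} Let $\bar J_s(t)$ be the average of $J$ over the segment from $w_s(t)$ to $w_s(t+1)$. For $t\ge0$,
\[
\partial(N-A)(t+1)=-\tau K_\cS u(t)-R(t),\qquad R:=\frac\tau m\sum_{s\in\cS}a_s\big((\bar J_s-J_s)v_s+J_s\chi_s\big).
\]
The same identity holds for the free run, and $N(0)-A(0)=N'(0)$. Also $N-Z\circ\bar y=u-(\mathbf1-Z^2)\circ u$. Subtracting the two runs gives, for $0\le t\le T$,
\[
\partial f(t)+\tau K_\cS f(t-1)=\sigma(t)+\partial b(t),
\]
where
\begin{align*}
\sigma(t)&:=\partial A(t)-\partial(Z-Z')(t)\circ\bar y-(R-R')(t-1),\\
b&:=(\mathbf1-Z')\circ(\mathbf1+Z')\circ f-(Z-Z')\circ(Z+Z')\circ u .
\end{align*}
For $0\le t\le T-1$, let $\delta_s(t):=\|w_s(t)-w_s'(t)\|+\|w_s(t+1)-w_s'(t+1)\|$. By Lemma~\ref{lem:vel}, $\rms(\delta(t))\le C\ell\Gamma\xi$.

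{\bf Bounding the denominators.} Integrate $\nabla g_i$ along the two segments and use Eq.~\eqref{eq:local}. For $0\le t\le T-1$,
\[
\|\partial(Z-Z'-B)(t+1)\|_\infty\le\frac{C\Gamma\tau}m\sum_s\big(\delta_s\|v_s\|+\|v_s-v_s'\|\big)\le C\Gamma^2\xi\,\omega_t .
\]
In the same way, $\|\partial(Z-B)(t+1)\|_\infty\le C\Gamma\rho\,\omega_t$. At time $0$ we have $Z-Z'=B$ and $\|Z-\mathbf1\|_\infty\le2\Gamma/\sqrt m+\Delta$. With (C2) and Eq.~\eqref{eq:facts}, these bounds give
\[
\var_T(Z-Z')\le C\Gamma^2\xi,\qquad\var_T(Z-\mathbf1)+\var_T(Z'-\mathbf1)\le C\Gamma^2\rho .
\]
In particular, $\var_T(\mathbf1+Z')$ and $\var_T(Z+Z')$ are at most $C$. Apply Part 2 of Lemma~\ref{lem:product} twice to each term of $b$, and use (C3):
\[
[b]_T\le C\ell^2\Gamma^2\rho\,(\tn f_T+\xi).
\]

{\bf Bounding the remainder.} We have
\[
R-R'=\frac\tau m\sum_sa_s\big((\bar J_s-\bar J_s')v_s+(\bar J_s'-J_s)(v_s-v_s')+J_s(\chi_s-\chi_s')\big).
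\]
For $\|z\|_K\le1$ and $0\le t\le T-1$,
\begin{align*}
|\langle z,(R-R')(t)\rangle|&\le\frac{C\tau}m\sum_sM_s(z)\big(\delta_s\|v_s\|+\rho\|v_s-v_s'\|+\|\chi_s-\chi_s'\|\big)\\
&\le C\Gamma\big(\ell\Gamma\xi\rho+\rho\Gamma\xi+\Gamma^2\rho\xi\big)\omega_t\\
&\le C\Delta\,\omega_t,
\end{align*}
where the first step uses Eq.~\eqref{eq:local} and (C1), the second uses Cauchy--Schwarz, Part 3 of Lemma~\ref{lem:init} and Lemma~\ref{lem:vel}, and the last uses $\Gamma^3\rho\xi=\Delta$. Also, for $t\le T$,
\[
\|\partial(Z-Z')(t)\circ\bar y\|_*\le\zeta\,\|\partial(Z-Z')(t)\|_\infty\le C\zeta\Gamma^2\xi\,\omega_t\le\Delta\,\omega_t .
\]
Hence $\|\sigma(t)\|_*\le C\Delta\omega_t$ for $t\le T$.

{\bf Combining the bounds.} Lemma~\ref{lem:linear} gives
\[
\tn f_T\le C\ell\Delta+C\ell^3\Gamma^{-2}(\tn f_T+\Gamma\Delta).
\]
The left side is finite, and $C\ell^3\le\Gamma$. So $\tn f_T\le C\ell\Delta\le\Gamma\Delta$. No constant depends on $T$.
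\end{proof}

\section{Convergence of Prefix Learning}\label{app:conv}

From now on, $w_r$, $v_r$, $u$, $N$ and $Z$ refer to gradient descent.

\begin{definition}[Properties at time $T$]
\leavevmode
\begin{itemize}
\item {\bf Weight Condition.} $\sum_{t<T}\tau\|v_r(t)\|\le\Gamma^4\zeta$ for all $r$. In every leave-one-out run, every token stays within $\rho$ of its initial position up to time $\min\{T,T_*\}$.
\item {\bf Loss Condition.} $\tn u_T\le3\Gamma^2\zeta$.
\item {\bf Gradient Condition.} $\tau M_r(u(t))\le7\Gamma^3\zeta\,\omega_t$ for all $r$ and $0\le t\le\min\{T,T_*\}$.
\end{itemize}
\end{definition}

By Eq.~\eqref{eq:facts}, each of $\Gamma^4\zeta$, $3\Gamma^2\zeta$ and $7\Gamma^3\zeta$ is at most $\rho/2$.

\subsection{Main Result}

\begin{theorem}[Main result, full version of Theorem~\ref{thm:informal}]\label{thm:formal}
Fix $\gamma\in(0,1]$ and $D\ge3$. Suppose that the inputs are distinct and that Eq.~\eqref{eq:hyp} holds. With probability at least $1-m^{-D}$, we have:
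\begin{itemize}
\item Part 1. For all $t\ge0$,
\[
\cL(W(t))\le m^{\gamma/8}\cdot\frac{mnd+n/\lambda}{m\eta\,(t+1)}\cdot e^{-m\eta\lambda t/4}.
\]
\item Part 2. For all $\epsilon\in(0,1)$ and $t\ge\frac4{m\eta\lambda}\log(m^2/\epsilon)$, we have $\cL(W(t))\le\epsilon$.
\item Part 3. The iterates converge to a prefix with zero loss, and for every $r$,
\[
\sum_{t\ge0}\|w_r(t+1)-w_r(t)\|\le m^{\gamma/10}\Big(\sqrt{\frac{nd}m}+\frac{\sqrt{n/\lambda}}m\Big)\le m^{-\gamma/8}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:init}. The Weight Condition at $0$ and the Gradient Condition at $-1$ are trivial. By Lemmas~\ref{lem:ind_loss}, \ref{lem:ind_grad} and~\ref{lem:ind_weight}, all three conditions hold at every $T$.

The Weight Condition gives $\|Z(t)\|_\infty\le2$. By Lemma~\ref{lem:grad}, Part 1 of Lemma~\ref{lem:product} and the Loss Condition,
\[
\cL(W(t))\le2m^2\|u(t)\|^2\le\frac{18\,\Gamma^4m^2\zeta^2}{\tau(t+1)}\,e^{-\tau\lambda t/4}.
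\]
Part 1 follows from $m^2\zeta^2\le2(mnd+n/\lambda)$ and $36\Gamma^4\le m^{\gamma/8}$. In Part 2 we have $\tau t\ge4/\lambda\ge1/7$, so the fraction above is at most $m^2$. The bound in Part 3 is the Weight Condition. It implies that $W(t)$ converges, and the limit has zero loss by Part 1.
\end{proof}

\subsection{Induction Part 1. For Loss}

\begin{lemma}\label{lem:ind_loss}
The Weight Condition at $T$ implies the Loss Condition at $T$. It also implies
\begin{align}\label{eq:speed}
\tau\|v_r(t)\|\le C\tau M_r(u(t))+\zeta\,\omega_t\qquad\text{for all }r\text{ and }t\le T .
\end{align}
\end{lemma}

\begin{proof}
Consider the run on $[m]$ with constant forcing $A:=\bar y-N(0)$ and $B:=\mathbf1-Z(0)$. Its residual is zero and its tokens never move, so (C3) and (C4) hold. The corresponding free run is gradient descent, so (C1) follows from the Weight Condition. Since $\|\bar y\|_*\le\zeta$, Part 2 of Lemma~\ref{lem:init} gives (C2) with $\Delta=3\Gamma\zeta$. Lemma~\ref{lem:compare} now yields $\tn u_T\le3\Gamma^2\zeta$.

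As in the first inequality of Eq.~\eqref{eq:c}, we get $\tau\|c(t)\|_1\le C\Gamma^4\zeta^2\omega_t$. Eq.~\eqref{eq:speed} follows from Eq.~\eqref{eq:local} and $C\Gamma^5\zeta\le1$.
\end{proof}

\subsection{Induction Part 2. For Gradient}

\begin{lemma}\label{lem:ind_grad}
The Weight Condition at $T$ and the Gradient Condition at $T-1$ imply the Gradient Condition at $T$.
\end{lemma}

\begin{proof}
There is nothing to prove if $T>T_*$. Otherwise fix $r$. Gradient descent, restricted to $\cS=[m]\setminus\{r\}$, is the run with forcing
\[
A(t):=\frac{a_r}m\psi(w_r(t)),\qquad B(t):=\frac1mg(w_r(t)).
\]
The corresponding free run is the $r$-th leave-one-out run. The hypotheses and Lemma~\ref{lem:ind_loss} give (C1) and (C3) at $T$, and (C4) at $T-1$.

We check (C2) with $\Delta:=2\Gamma\sqrt p/m$. At $t=0$ it follows from Part 1 of Lemma~\ref{lem:init}. For $1\le t\le T$, the same part, Eq.~\eqref{eq:local} and Eq.~\eqref{eq:speed} give
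\[
\|\partial A(t)\|_*+\|\partial B(t)\|_\infty\le\frac{C\Gamma\sqrt p}m\,\tau\|v_r(t-1)\|\le C\Delta\Gamma^3\zeta\,\omega_t\le\Delta\,\omega_t .
\]
Lemma~\ref{lem:compare} now yields
\begin{align}\label{eq:loo}
\tn{u-u^{(r)}}_T\le\xi=2\Gamma^2\sqrt p/m\le2\Gamma^2\zeta/\sqrt m .
\end{align}
In particular, $\tn{u^{(r)}}_T\le5\Gamma^2\zeta$. For $t\le T$,
\begin{align*}
\tau M_r(u(t))&\le\tau M_r(u^{(r)}(t))+\tau M_r(u(t)-u^{(r)}(t))\\
&\le\Gamma\tau\|u^{(r)}(t)\|_K+\Gamma\sqrt p\,\tau\|u(t)-u^{(r)}(t)\|_K\\
&\le(5\Gamma^3\zeta+2\Gamma^3p/m)\,\omega_t\le7\Gamma^3\zeta\,\omega_t,
\end{align*}
where the second step uses Parts 5 and 1 of Lemma~\ref{lem:init}, and the third uses Eq.~\eqref{eq:loo}.
\end{proof}

\subsection{Induction Part 3. For Weights}

\begin{lemma}\label{lem:ind_weight}
The three conditions at $T$ imply the Weight Condition at $T+1$.
\end{lemma}

\begin{proof}
Sum Eq.~\eqref{eq:speed} over $t\le T$. For $t\le T_*$, use the Gradient Condition. For $t>T_*$, use Part 1 of Lemma~\ref{lem:init} and the Loss Condition. By Eq.~\eqref{eq:facts},
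\[
\sum_{t\le T}\tau\|v_r(t)\|\le C\Gamma^3\zeta\Big(\ell+\sqrt p\sum_{t>T_*}\omega_t\Big)\le\Gamma^4\zeta .
\]
Now let $T<T_*$, and consider the pair of runs in the proof of Lemma~\ref{lem:ind_grad}. Conditions (C1)--(C4) and Eq.~\eqref{eq:loo} hold at $T$. By Lemma~\ref{lem:vel}, each token $w_s'$ of the leave-one-out run satisfies
\[
\|w_s'(T+1)-w_s(T+1)\|\le\sqrt m\cdot C\ell\Gamma\xi\le C\ell\Gamma^3\zeta\le\Gamma^4\zeta .
\]
So it lies within $2\Gamma^4\zeta\le\rho$ of $w_s(0)$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Proof of Part 1.} For each of the finitely many sign vectors, $W\mapsto(\F_i)_i$ is a smooth map from $\R^{md}$ to $\R^{nd}$. Its image has measure zero when $m<n$.

{\bf Proof of Part 2.} Take $(x_1,y_1)=(0,0)$ and $(x_2,y_2)=(\delta,1)$ with $0<\delta\le1$. By continuity of $K$ in the inputs, $\lambda\to0$ as $\delta\to0$. Eq.~\eqref{eq:T} gives
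\[
\T_1=u_1+(1+\delta^2)u_2,\qquad\T_2=(2\delta+\delta^3)u_2,\qquad\|u\|_K^2\ge\T_1^2+\T_2^2 .
\]
Thus $|u_2|\le|\T_2|/(2\delta)$ and $|u_1|\le(|\T_1|+|\T_2|)/\delta$, so $\lambda\ge4\delta^2/9$.

The derivative of $\F$ in $x$ is $m$ times the covariance of $a_rw_r$ and $w_r$ under the softmax weights. It is therefore at most $m\max_r|w_r|^2$ in absolute value. If $\cL\le1/16$, then $\F_2-\F_1\ge1/2$. Hence
\[
m\max_r|w_r|^2\ge\frac1{2\delta}\ge\frac1{3\sqrt\lambda}.
\]

{\bf Proof of Part 3.} Let $Q:=\|N(0)\|_*$. We first bound $Q$ from below. If $\|u\|_K=1$, then Eq.~\eqref{eq:mom} with $q=3$ gives
\[
1=\Big(\sum_kk\nu_k\Big)^2\le\sum_k\nu_k\cdot\sum_kk^2\nu_k\le\Gamma\,\E h_u^2 .
\]
Summing over an orthonormal basis gives $\E\|\psi\|_*^2\ge p/\Gamma$. So $\E Q^2=\E\|\psi\|_*^2/m\ge p/(\Gamma m)$. Expanding the fourth moment and using Eq.~\eqref{eq:mom2},
\[
\E Q^4\le3(\E Q^2)^2+m^{-3}\E\|\psi\|_*^4\le(3+81\Gamma^4/m)(\E Q^2)^2\le4(\E Q^2)^2 .
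\]
By the Paley--Zygmund inequality, $Q^2\ge p/(20\Gamma m)$ with probability at least $0.22$.

Now let $z:=K^{-1}N(0)$, so that $\|z\|_K=Q$. The vector $z-\frac{a_r}mK^{-1}\psi(w_r(0))$ is independent of $w_r(0)$. By Eq.~\eqref{eq:mom} and Part 1 of Lemma~\ref{lem:init}, with overwhelming probability, for all $r$,
\[
M_r(z)\le\Gamma\big(Q+\Gamma\sqrt p/m\big)+\Gamma^2p/m\le\Gamma Q+2\Gamma^2p/m .
\]
Both events hold with probability at least $1/5$. On their intersection, let $\cL(W)=0$ and $\delta:=\max_r\|w_r-w_r(0)\|$. We may assume $\delta\le1$. The labels are zero, so $\sum_ra_r\psi(w_r)=0$. By Part 5 of Lemma~\ref{lem:moment},
\[
Q^2=\frac1m\sum_ra_r\big(h_z(w_r(0))-h_z(w_r)\big)\le C\delta\,(\Gamma Q+\Gamma^2p/m).
\]
The lower bound on $Q$ now gives $\delta\ge C^{-1}\Gamma^{-3}\min\{1,\sqrt{p/m}\}$. Since $C\Gamma^3\le m^\gamma$, the claim follows.
\end{proof}

\end{document}
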